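# Optimal Rates and Efficient Pointwise Inference for Nested Weakly Separable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkse (1999) showed that a weakly separable regression function $m\{x,g(z)\}$ can be estimated at a point at a dimension-reduced rate. His theorems require both the regression function and the regressor density to have a number of derivatives that grows with the dimension.

This paper treats weak separability nested to any depth along a known tree, with indices that may be vectors. The component functions have a known Hölder smoothness $r>1$, unrelated to the dimension. The regressor density need only be bounded above and below on a cube. The response has $p>2$ bounded conditional moments and a conditional variance bounded below. The indices are identified by marginal integration and must have Jacobians of full rank.

Let $D$ be the largest number of arguments of a component. The results are as follows. (i) In the interior of the cube, the proposed estimator attains the pointwise rate $n^{-r/(2r+D)}$ and, with a slightly larger bandwidth, the uniform rate $(\log n/n)^{r/(2r+D)}$. (ii) If the density and the conditional variance are continuous, then at almost every point the estimator is asymptotically normal about the kernel-smoothed regression function, with the oracle variance. (iii) Under normal errors both rates are optimal, and no regular asymptotically normal estimator with this centering has a smaller variance.

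## 1 Introduction

An unrestricted regression function of $d$ variables and smoothness $r$ cannot be estimated faster than $n^{-r/(2r+d)}$. Weak separability offers a way around this curse of dimensionality that still lets the regressors interact. For $a(x,z)=m\{x,g(z)\}$ with scalar $g$, Pinkse (1999, Theorems 5–7) obtained the pointwise rate $n^{-r/\{2r+\max(d_z,d_x+1)\}}$ and, after undersmoothing, asymptotic normality.

His results leave four gaps.

1. Both $a$ and the regressor density need $r$ derivatives, and $r$ must grow with the dimension. At the optimal bandwidth of his Theorem 6, his Assumption E alone forces $2r>d_x$.
2. The uniform rate in his Theorem 8 can be slower than the pointwise rate by a power of $n$.
3. The variance-minimizing weight in his Theorem 9 is unknown, and no feasible estimator is shown to attain that variance.
4. His Section 9.1 suggests that nested models can be handled under stronger conditions, but gives no proof.

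This paper closes all four. For any known nesting, with indices of full rank, components of any smoothness $r>1$ and a density that is only bounded above and below, I obtain the optimal interior pointwise and uniform rates (Theorems 1 and 3). If the density and the conditional variance are continuous, the estimator also has the oracle variance at almost every point (Theorem 2).

Much has been learned about compositions since 1999. Horowitz and Mammen (2007), Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026) obtain dimension-reduced rates for deeply nested models, in classes that need no rank condition. Those rates are in $L_2$, and they do not transfer to other losses. Juditsky, Lepski and Tsybakov (2009) show that the uniform rate for a composition can be slower than the $L_2$ rate by a power of $n$. Their construction uses outer functions whose slope tends to zero, which the rank condition used here excludes.

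Pointwise limit theory is available for more special structures. Jacho-Chávez, Lewbel and Linton (2010) and Horowitz and Mammen (2011) treat additive models with an unknown link. The latter paper obtains oracle efficiency in any dimension, with a link that is smoother than the additive components. Mammen, Rothe and Schienle (2012) analyze regression on a covariate generated in a separate first stage. Ghosal, Meng and Li (2026) prove normality of network ensembles in a compositional Cox model, under conditions on the training algorithm and on covariances between subsample fits. I know of no earlier optimal pointwise or uniform rate, or efficient limit distribution, for general nested weak separability.

The estimator repeatedly corrects a pilot by a weighted sum of residuals, with weights chosen by convex programming. That device comes from minimax linear and balancing estimation (Donoho, 1994; Zubizarreta, 2015; Hirshberg and Wager, 2021). The main task is to show that good weights exist for a rough design in any dimension. Lemma 3 does this in the population, by a derivative-weighted version of the classical gluing of consistent marginals along a tree (Vorob'ev, 1962; Kellerer, 1964). Lemma 4 transfers the weights to the sample by successive corrections, in the spirit of the higher-order corrections of Robins et al. (2008).

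Sections 2 and 3 describe the model and its identification, and Section 4 the estimator. Section 5 states the results. Sections 6 and 7 discuss input parameters and computation, and Section 8 concludes. The proofs are in the appendix.

## 2 Weak Separability

Let $(W_i,Y_i)$, $i\le n$, be i.i.d., with $W_i\in\mathbb R^d$ and $d\ge2$. Write $a(x)=E(Y_1|W_1=x)$, $\varepsilon_i=Y_i-a(W_i)$ and $\sigma^2(x)=E(\varepsilon_1^2|W_1=x)$. Only observations in $Q=[0,1]^d$ are used. Any other box can be rescaled to $Q$.

A *tree* is a family of nonempty subsets of $o=\{1,\dots,d\}$ that contains $o$ and all singletons, and in which any two members are nested or disjoint. The *children* of a member are the maximal members strictly inside it. Members other than singletons are *nodes*. Let $\mathcal N$ be the set of nodes and $\mathcal N'=\mathcal N\setminus\{o\}$. The coordinates of $x$ inside and outside $v$ are written $x_v$ and $x_{-v}$.

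Each member $v$ carries an *index* $g_v(x_v)\in\mathbb R^{k_v}$, with $g_{\{j\}}=x_j$ and $g_o=a$. For a node $v$, let $U_v(x)\in\mathbb R^{d_v}$ stack the indices of its children.

**Definition 1.** The function $a$ is *weakly separable along the tree* if there are *components* $m_v$ such that, on $Q$,
$$g_v=m_v(U_v),\qquad v\in\mathcal N.\tag{1}$$

Put $D=\max_v d_v$ and $\mathcal N_D=\{v\in\mathcal N:d_v=D\}$. Pinkse's model has two nodes and $D=\max(d_z,d_x+1)$. A binary tree with scalar indices has $D=2$ for every $d$.

Let $\gamma_v(x)\in\mathbb R^{k_v}$ be the gradient of $a$ with respect to the index $g_v$. That is, $\gamma_o=1$, and for a child $c$ of $v$,
$$\gamma_c=M_c^\top\gamma_v,\qquad M_c=\frac{\partial m_v}{\partial g_c^\top}(U_v).\tag{2}$$

## 3 Identification

An index can be transformed without changing $a$. Following Pinkse, I fix it by marginal integration (Linton and Nielsen, 1995). For each $v\in\mathcal N'$, choose a bounded $\mathbb R^{k_v}$-valued function $\lambda_v$ of $x_{-v}$, supported in a compact subset of the open unit cube, and set
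$$g_v(x_v)=\int a(x)\lambda_v(x_{-v})\,dx_{-v}.\tag{3}$$

In monotone models this costs nothing. Suppose $a$ is a composition with scalar indices $g_v^*$ and $\partial a/\partial g_v^*>0$. Take any $\lambda_v\ge0$ with positive integral. Then (3) is $\vartheta_v(g_v^*)$, where $\vartheta_v'>0$ and $\vartheta_v$ is as smooth as the components. So (1) holds for the indices (3), with components of the same smoothness. This is the argument of Pinkse's Theorem 1. Monotonicity itself is not assumed below.

## 4 Estimation Method

Let $\kappa$ be an even, infinitely differentiable function supported in $[-1,1]$, with $\int\kappa=1$ and $\int t^l\kappa(t)dt=0$ for integers $1\le l<r$. In any dimension $q$, let $K$ be the product kernel and $K_h=h^{-q}K(\cdot/h)$. The symbol $|\cdot|$ denotes the maximum norm.

Given the smoothness $r>1$, the moment order $p>2$ and a final bandwidth $h_n$, put
$$\theta=\frac{\min(r-1,\,1-2/p)}{3D},\qquad \varrho=1-\frac{\theta}{2r},\qquad h_j=h_n^{\varrho^{J-j}}\quad(0\le j\le J),$$
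where $J$ is the least integer with $\varrho^J\le1/d$. Split the sample into blocks $0,\dots,J$ of sizes $n_j$. The first $J$ blocks have size $\lfloor n/\log n\rfloor$ and the last takes the rest. Define
$$B_t=[t/\log n,\,1-t/\log n]^d,\qquad \mathcal G=n^{-1}\mathbb Z^d,\qquad S_hF(w)=n^{-d}\sum_{x\in\mathcal G}K_h(x-w)F(x).$$

**Start.** Using block 0, let $\hat a_0$ be the least squares fit by a polynomial of degree $\lceil r\rceil-1$ on each of $\lceil1/h_0\rceil^d$ congruent subcubes of $Q$. Let $\tilde\sigma^2$ be the sample variance of $Y$ in block 0 on each of $\lceil\log n\rceil^d$ congruent subcubes.

Round $j=1,\dots,J$ uses $h=h_j$, $N=nh^D$ and $s=2j-2$. It turns $\hat a_{j-1}$, defined on $B_s$, into $\hat a_j$, defined on $B_{s+2}$.

**Step 1: impose separability.** Compute indices $\tilde g_v$ and $\tilde U_v$ on $B_s$ from $\hat a_{j-1}$ by (3), with $\tilde g_o=\hat a_{j-1}$. For $u\in n^{-1}\mathbb Z^{d_v}$, put $\bar m_v(u)=\tilde g_v(x)$, where $x\in\mathcal G\cap B_s$ minimizes $|\tilde U_v(x)-u|$. Extend $\bar m_v$ by rounding its argument, and set $\check m_v=K_h*\bar m_v$. Composing the $\check m_v$ by (1) and (2) gives $\check U_v$, $\check\gamma_v$ and $\check a$.

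**Step 2: choose weights.** Let $\mathcal L_v$ be the set of maps $\delta:\mathbb R^{d_v}\to\mathbb R^{k_v}$ with $|\delta|\le1$ and Lipschitz constant at most $1/h$. For each $w\in\mathcal G\cap B_{s+2}$, give weights $\omega_i$ to the observations of block $j$ with $W_i\in B_{s+1}$. They minimize $\sum_i\tilde\sigma^2(W_i)\omega_i^2$ subject to
$$\sum_i|\omega_i|\le h^{-\theta},\qquad \max_i|\omega_i|\le h^{-\theta}/N,\tag{4}$$
$$\max_{v\in\mathcal N}\,\sup_{\delta\in\mathcal L_v}\Big|\sum_i\omega_i\{\check\gamma_v^\top\delta(\check U_v)\}(W_i)-S_h\{\check\gamma_v^\top\delta(\check U_v)\}(w)\Big|\le h^{2\theta}.\tag{5}$$

**Step 3: correct.** With $\bar Y_i=Y_i1\{|Y_i|\le N^{1/p}\}$, set
$$\hat a_j(w)=S_h\check a(w)+\sum_i\omega_i\{\bar Y_i-\check a(W_i)\}.\tag{6}$$
At other points of $B_{s+2}$, use the value at the nearest point of $\mathcal G\cap B_{s+2}$.

The estimator is $\hat a=\hat a_J$. Let $\hat s^2(w)$ be the minimum attained in Step 2 of the last round, extended off the grid in the same way. Ties between nearest points are broken by a fixed rule. If a least squares fit or a program has no unique solution, set $\hat a=0$; the probability of this tends to zero.

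## 5 Main Results

The following assumptions involve a constant $L$, which the estimator does not use. The $C^r$ norm is the largest of the suprema of the derivatives of order below $r$ and the Hölder constants, with exponent $r-\lceil r\rceil+1$, of those of order $\lceil r\rceil-1$.

**Assumption A.** On $Q$, $W_1$ has a density $f$ with $1/L\le f\le L$.

**Assumption B.** On $Q$, $E(|Y_1|^p|W_1=x)\le L$ for some $p>2$, and $\sigma^2\ge1/L$.

**Assumption C.** The indices (3) satisfy (1), with components of $C^r(\mathbb R^{d_v})$ norm at most $L$ for some $r>1$.

**Assumption D.** For $v\in\mathcal N'$, the $k_v$-th singular value of the Jacobian $\nabla g_v$ is at least $1/L$ on $Q$.

**Assumption E.** $h_n=n^{-1/(2r+D)+o(1)}$.

Assumption A asks for no smoothness, and no assumption links $r$ or $p$ to $d$, $D$ or the depth of the tree. Assumption D plays the role of Pinkse's Assumption G, which his Lemma 6 uses in the form $\partial g/\partial z_1\neq0$. He places the smoothness condition on $a$ rather than on $m$. Solving $g(z)=t$ for $z_1$ shows that $m$ is then as smooth as $a$. So his model satisfies Assumptions C and D on a box around the point of estimation.

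### 5.1 Rates of Convergence

**Theorem 1.** *Let Assumptions A–E hold, fix $\eta\in(0,1/2)$ and put $Q_\eta=[\eta,1-\eta]^d$. For $w\in Q_\eta$,*
$$\hat a(w)-a(w)=O_p\{h_n^r+(nh_n^D)^{-1/2}\},\qquad \sup_{Q_\eta}|\hat a-a|=O_p\{h_n^r+(nh_n^D/\log n)^{-1/2}\}.$$
*Both bounds are uniform over the distributions that satisfy Assumptions A–D. In particular, $h_n\asymp n^{-1/(2r+D)}$ gives the pointwise rate $n^{-r/(2r+D)}$, and $h_n\asymp(\log n/n)^{1/(2r+D)}$ gives the uniform rate $(\log n/n)^{r/(2r+D)}$.*

For $d_x=1$, $d_z=2$ and $r\ge3$, Pinkse's uniform rate is $n^{-(r-1)/(2r+2)}\log^2n$. Theorem 1 gives $(\log n/n)^{r/(2r+2)}$. It does so for every $r>1$, and for every binary tree with scalar indices in any dimension.

### 5.2 Limiting Distribution

In the rest of this section $h=h_n$ and $N=nh^D$. For an interior point $w$, let $a_h(w)=\int K_h(x-w)a(x)dx$. Then $|a_h(w)-a(w)|\le Ch^r$.

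For $v\in\mathcal N_D$, let $K_v$ be the density of the image of the signed measure $K(y)dy$ under the linear map $y\mapsto\nabla U_v(w)y$. It is a smooth, compactly supported kernel on $\mathbb R^D$. With $\mathcal H$ denoting Hausdorff measure, define
$$I_v=\int_{\{x\in Q:\,U_v(x)=U_v(w)\}}\frac{\gamma_v\gamma_v^\top f}{\sigma^2\,\det(\nabla U_v\nabla U_v^\top)^{1/2}}\,d\mathcal H^{d-D}.\tag{7}$$
This is the density of $U_v$ times $E(\gamma_v\gamma_v^\top/\sigma^2\,|\,U_v)$, both restricted to $Q$. The proof of Theorem 2 shows that it is positive definite. Put
$$\mathcal V=\sum_{v\in\mathcal N_D}\gamma_v(w)^\top I_v^{-1}\gamma_v(w)\int K_v^2,$$
$$\phi_n(x)=1_Q(x)\sum_{v\in\mathcal N_D}\gamma_v(w)^\top I_v^{-1}\gamma_v(x)\,K_v\Big\{\frac{U_v(x)-U_v(w)}h\Big\}.$$

Call $w$ *regular* if each level set in (7) meets the boundary of $Q$ in an $\mathcal H^{d-D}$-null set. By the coarea formula and Assumption D, almost every interior point is regular.

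**Theorem 2.** *Let Assumptions A–E hold, let $f$ and $\sigma^2$ be continuous on $Q$, and let $w$ be a regular interior point. Then*
$$\sqrt N\{\hat a(w)-a_h(w)\}=\frac1{\sqrt N}\sum_{i=1}^n\frac{\phi_n(W_i)\varepsilon_i}{\sigma^2(W_i)}+o_p(1)\ \xrightarrow{\mathcal L}\ \mathrm N(0,\mathcal V),\tag{8}$$
*and $N\hat s^2(w)\to\mathcal V$ in probability. If $nh^{2r+D}\to0$, then $a_h(w)$ may be replaced by $a(w)$.*

The contribution of node $v$ to (8) is the linear sampling error of an oracle who knows all other components and estimates $m_v$ by local weighted least squares with kernel $K_v$. The bias is that of an ordinary kernel smoother. The expansion holds at the rate-optimal bandwidth, and arbitrarily slow undersmoothing removes the bias.

In Pinkse's model with $d_z>d_x+1$, every interior point $w=(x,z)$ is regular. Writing $m_g=\partial m/\partial g$,
$$\mathcal V=\frac{m_g^2\{x,g(z)\}\,(\int\kappa^2)^{d_z}}{\int m_g^2\{t,g(z)\}\,f(t,z)\,\sigma^{-2}(t,z)\,dt}.$$
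This is the variance of his Theorem 6 at the infeasible optimal weight of his Theorem 9. When $d_z<d_x+1$, the arithmetic mean $E(\sigma^2|U_o)$ in his Theorem 5 is replaced by the harmonic mean, although the kernel in the index direction differs from his.

### 5.3 Optimality

**Theorem 3.** *Let Assumptions A–D hold, with errors that are normal given the regressors. Let $w$ be an interior point with $\gamma_v(w)\ne0$ for some $v\in\mathcal N_D$; such points always exist. Keep $f$ and $\sigma^2$ fixed. For a sufficiently large $L'$, let $\mathcal A$ be the class of regression functions satisfying Assumptions C and D with constant $L'$.*

*(i) For every neighborhood $\mathcal O\subset Q$ of $w$ there is a $c>0$ such that*
$$\liminf_n\,\inf_{T_n}\,\sup_{a^*\in\mathcal A}P_{a^*}\{|T_n(w)-a^*(w)|\ge cn^{-r/(2r+D)}\}>0,$$
$$\liminf_n\,\inf_{T_n}\,\sup_{a^*\in\mathcal A}P_{a^*}\Big\{\sup_{\mathcal O}|T_n-a^*|\ge c(\log n/n)^{r/(2r+D)}\Big\}>0,$$
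*where the infima are over all estimators.*

*(ii) Suppose also that the conditions of Theorem 2 hold and $h\asymp n^{-1/(2r+D)}$. There is a sequence $a^{(n)}\in\mathcal A$ with the following property. If, for some $\tau>0$, an estimator $T_n$ satisfies*
$$\sqrt N\{T_n-a_h(w)\}\xrightarrow{\mathcal L}\mathrm N(0,\tau^2)\ \text{ under }a,\qquad \sqrt N\{T_n-a^{(n)}_h(w)\}\xrightarrow{\mathcal L}\mathrm N(0,\tau^2)\ \text{ under }a^{(n)},$$
*then $\tau^2\ge\mathcal V$. The estimator $\hat a(w)$ satisfies both limits with $\tau^2=\mathcal V$.*

Part (ii) compares estimators that share the bias of a given kernel. It does not identify the minimax constant for $a(w)$.

## 6 Choice of Input Parameters

The limit in Theorem 2 does not depend on the $\lambda_v$. A change of $\lambda_v$ that preserves Assumptions C and D only reparametrizes the indices, and the resulting Jacobians cancel in $\mathcal V$. Any admissible choice therefore serves.

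Only the kernel and the last bandwidth affect the first-order behavior. Lower bounds on $r$ and $p$ can be used in place of their true values, in which case the rates are those for the smoothness used.

## 7 Computation

Constraint (5) involves the values of $\delta$ at finitely many points. The supremum over $\mathcal L_v$ is therefore a linear program, and by duality (5) is equivalent to linear constraints in polynomially many auxiliary variables.

Apart from integrals of known functions, the estimator thus requires polynomially many convex quadratic programs of polynomial size. No nonconvex optimization is involved. The degree of these polynomials grows with $d$, and I make no claim about small-sample performance.

## 8 Conclusions

When the indices have full rank, nested weak separability reduces the dimension to $D$ at interior points and uniformly on interior sets, for every smoothness above one and without a smooth design. Under continuity of $f$ and $\sigma^2$, not knowing the other components costs nothing in asymptotic variance at almost every point. Unknown trees, components of different smoothness and estimation at the boundary are not covered.

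## 9 References

- von Bahr, B. and C.-G. Esseen (1965), "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," Annals of Mathematical Statistics 36, 299–303.
- Donoho, D.L. (1994), "Statistical estimation and optimal recovery," Annals of Statistics 22, 238–270.
- Ghosal, S., X. Meng and Y. Li (2026), "Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models," arXiv:2603.23835.
- Hirshberg, D.A. and S. Wager (2021), "Augmented minimax linear estimation," Annals of Statistics 49, 3206–3227.
- Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.
- Horowitz, J.L. and E. Mammen (2011), "Oracle-efficient nonparametric estimation of an additive model with an unknown link function," Econometric Theory 27, 582–608.
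- Jacho-Chávez, D., A. Lewbel and O. Linton (2010), "Identification and nonparametric estimation of a transformed additively separable model," Journal of Econometrics 156, 392–407.
- Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.
- Kellerer, H.G. (1964), "Maßtheoretische Marginalprobleme," Mathematische Annalen 153, 168–198.
- Kohler, M. and S. Langer (2021), "On the rate of convergence of fully connected deep neural network regression estimates," Annals of Statistics 49, 2231–2249.
- Linton, O. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.
- Mammen, E., C. Rothe and M. Schienle (2012), "Nonparametric regression with nonparametrically generated covariates," Annals of Statistics 40, 1132–1170.
- Nagler, T. and S. Langer (2026), "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539.
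- Pinkse, J. (1999), "Feasible multivariate nonparametric regression estimation using weak separability," University of British Columbia working paper.
- Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," IMS Collections 2, 335–421.
- Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.
- Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.
- Vorob'ev, N.N. (1962), "Consistent families of measures and their extensions," Theory of Probability and its Applications 7, 147–163.
- Zubizarreta, J.R. (2015), "Stable weights that balance covariates for estimation with incomplete outcome data," Journal of the American Statistical Association 110, 910–922.

## A Proofs

Throughout, $n$ is large, $C$ is a constant and $\Lambda$ is a factor of the form $C(\log n)^C$. Both may change from line to line. Up to the end of the proof of Theorem 1, they depend on the distribution only through $r$, $p$ and $L$.

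Put $\alpha=\min(r-1,1)$. In round $j$ I write $h=h_j$, $N=nh^D$ and $s=2j-2$. The definitions and Assumption E give
$$\min(\alpha,1-2/p)\ge3D\theta\ge6\theta,\qquad N\ge h^{-2},\qquad N^{-1/2}\le h^rn^{o(1)},\tag{9}$$
and $\Lambda h^c\to0$ for every $c>0$.

Extend $g_v$, $U_v$ and $\gamma_v$ to $\mathbb R^d$ by (1) and (2). The indices are Lipschitz. Their Jacobians and the $\gamma_v$ are bounded and $\alpha$-Hölder. A *test function* is a function $\phi=\gamma_v^\top\delta(U_v)$ with $v\in\mathcal N$ and $\delta\in\mathcal L_v$.

The tree structure gives two facts about nodes $u,v,c$.

- **(T1)** $\gamma_v$ is a function of $(x_{-v},g_v)$. If $u\not\subseteq v$, so are $U_u$ and $\gamma_u$.
- **(T2)** If $u\subseteq c$, then $\gamma_u^\top\delta(U_u)=\gamma_c^\top F(x_c)$ for some function $F$.

Differentiating (3) gives $\nabla g_v=(\int\lambda_v\gamma_v^\top dx_{-v})\nabla g_v$. By Assumption D, the matrix in parentheses is the identity. The Cauchy–Schwarz inequality then yields
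$$\int\lambda_v\gamma_v^\top dx_{-v}=\mathrm{Id},\qquad \int_{\operatorname{supp}\lambda_v}\gamma_v\gamma_v^\top dx_{-v}\succeq\mathrm{Id}/C.\tag{10}$$

I also need a geometric fact. Let $\Psi:\mathbb R^l\to\mathbb R^k$ be $U_v$, or $g_v$ with $v\ne o$, and let $x\in Q$. Alternatively, let $\Psi=m_v$ with $v\neq o$, and let $x\in U_v(Q)$. In each case the $k$-th singular value of $\nabla\Psi(x)$ is at least $1/C$; for $m_v$ this follows from $\nabla g_v=\nabla m_v\nabla U_v$. Let the rows of $P$ be an orthonormal basis of the null space of $\nabla\Psi(x)$. Because the Jacobian is Hölder, $y\mapsto(\Psi(y),Py)$ is a bi-Lipschitz $C^1$ chart on a cube of fixed radius about $x$. Changing variables gives:

- **(G)** For $\rho\le1/C$, the image under $\Psi$ of Lebesgue measure on $\{|y-x|\le\rho\}$ has density at most $C\rho^{l-k}$. The set $\{|u-\Psi(x)|\le\rho/C\}$ lies in the image of this cube, and there the density is at least $\rho^{l-k}/C$.

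Image densities are always taken in their coarea versions. For a bounded function $\nu$ on $Q$, let $\pi_v\nu$ be the density of the image of $\gamma_v\nu\,dx$ under $U_v$. Thus $\int\gamma_v^\top\delta(U_v)\nu\,dx=\int\delta^\top\pi_v\nu\,du$.

**Lemma 1.** *Let $m_v^*=m_v-\delta_v$, where $\delta_v$ is differentiable, $|\delta_v|\le Ce$, $|\nabla\delta_v|\le Ce/h$ and $e\le h$. Let $U_v^*,\gamma_v^*,a^*$ be obtained from the $m_v^*$ by (1) and (2). With $\beta=e/h+e^\alpha$, uniformly on $Q$,*
$$|U_v^*-U_v|\le Ce,\qquad|\gamma_v^*-\gamma_v|\le C\beta,\qquad\Big|a-a^*-\sum_v\gamma_v^\top\delta_v(U_v)\Big|\le Ce\beta.$$

**Proof.** We have $g_v-g_v^*=m_v(U_v)-m_v(U_v^*)+\delta_v(U_v^*)$. Induction from the singletons gives the first bound. Taylor's theorem then gives
$$g_v-g_v^*=\sum_{c\text{ child of }v}M_c(g_c-g_c^*)+\delta_v(U_v)+O(e\beta).$$
Iterating this from the root and using (2) gives the third bound. The second follows from $\nabla m_v^*(U_v^*)-\nabla m_v(U_v)=O(\beta)$. □

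For $w\in\mathcal G\cap B_{s+2}$ and weights on observations in $B_{s+1}$, define the imbalance
$$\mathcal I(\omega)=\sup_\phi\Big|\sum_i\omega_i\phi(W_i)-\int K_h(x-w)\phi(x)dx\Big|,$$
where the supremum is over test functions. Let $\xi_i=\bar Y_i-E(\bar Y_i|W_i)$.

**Lemma 2.** *Suppose that $\sup_{B_s}|\hat a_{j-1}-a|\le h^{r-\theta}$.*

*(i) The left side of (5) differs from $\mathcal I(\omega)$ by at most $Ch^{5\theta}(1+\sum_i|\omega_i|)$.*

*(ii) If the program at $w$ is feasible, its solution satisfies $\mathcal I(\omega)\le2h^{2\theta}$ and*
$$\Big|\hat a_j(w)-a_h(w)-\sum_i\omega_i\xi_i\Big|\le Ch^\theta(h^r+N^{-1/2}).\tag{11}$$

**Proof.** Put $e=h^{r-\theta}$. Then $e\ge1/n$, and $\beta\le2h^{5\theta}$ by (9). On $B_s$, every $\tilde g_v$ is within $Ce$ of $g_v$.

Let $u\in U_v(B_s)$. Some grid point $x$ has $|\tilde U_v(x)-u|\le Ce$. The point selected in Step 1 therefore has $|U_v(x)-u|\le Ce$, and so $|\bar m_v(u)-m_v(u)|\le Ce$. Define
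$$\delta_v=m_v-K_h*m_v+K_h*\{(m_v-\bar m_v)1_{U_v(B_s)}\}.$$
Then $|\delta_v|\le Ce$ and $|\nabla\delta_v|\le Ce/h$ everywhere.

By (G), $U_v(B_s)$ contains the $(C\log n)^{-1}$-neighborhood of $U_v(B_{s+1})$. Hence $\check m_v=m_v-\delta_v$ on the $h$-neighborhood of $U_v(B_{s+1})$. Since $e=o(h)$, induction from the singletons shows that $\check U_v,\check\gamma_v,\check a$ agree on $B_{s+1}$ with the starred functions of Lemma 1.

It follows that $|\check\gamma_v^\top\delta(\check U_v)-\gamma_v^\top\delta(U_v)|\le C\beta$ on $B_{s+1}$ for all $\delta\in\mathcal L_v$. For a test function, the Riemann sum $S_h\phi(w)$ differs from its integral by at most $C\{(nh)^{-1}+n^{-\alpha}\}\le Ch^{5\theta}$. This proves (i). Together with (4) and (5), it gives the first claim of (ii).

By (6), the expression inside the absolute value in (11) equals
$$\Big\{\sum_i\omega_i(a-\check a)(W_i)-S_h(a-\check a)(w)\Big\}+\sum_i\omega_i\{E(\bar Y_i|W_i)-a(W_i)\}+(S_ha-a_h)(w).$$
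By Lemma 1, $a-\check a$ is $Ce$ times a sum of $|\mathcal N|$ test functions, plus $O(e\beta)$. So the first term is at most $Ce(h^{2\theta}+\beta h^{-\theta})\le Ch^{r+\theta}$. The second is at most $Lh^{-\theta}N^{1/p-1}$, and (9) gives
$$h^{-\theta}N^{1/p-1}\le h^{5\theta}N^{-1/2}.\tag{12}$$
The third is at most $C/(nh)\le C/N\le ChN^{-1/2}$. □

The next lemma replaces a function by one that has the same integrals against all test functions but is spread over many more regressor values.

**Lemma 3.** *Fix $0\le t<t'$. There is a linear map $G_t$ that takes bounded functions $\nu$ supported in $B_{t'}$ to functions supported in $B_t$, with the following properties.*

*(i) $\pi_vG_t\nu=\pi_v\nu$ for every node $v$.*

*(ii) $\|G_t\nu\|_1\le C\|\nu\|_1$ and $\|G_t\nu\|_\infty\le\Lambda\max_v\|\pi_v\nu\|_\infty$. If $\nu$ is supported in a fixed $Q_\eta$, then $\Lambda$ can be replaced by a constant depending on $\eta$.*

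*(iii) Let $b\le1/C$, and let $\nu$ be bounded by $Cb^{-d}$ and supported within distance $b$ of $x$. Then $\|\pi_v\nu\|_\infty\le Cb^{-d_v}$ and*
$$|G_t\nu(y)|\le\Lambda\sum_\Psi b^{-k(\Psi)}1\{|\Psi(y)-\Psi(x)|\le Cb\}.$$
*The sum is over the maps $U_v$, $v\in\mathcal N$, and $g_v$, $v\in\mathcal N'$, and $k(\Psi)\le D$ is the dimension of $\Psi$.*

**Proof.** In this proof, $E$ denotes expectation under the uniform distribution on $B_t$. Under it, disjoint groups of coordinates are independent. By (G), the densities $p_v$ of $U_v$ and $q_v$ of $g_v$ are at most $C$. They are at least $1/\Lambda$ on the images of $B_{t'}$, and bounded below by a constant on the images of $Q_\eta$. Put
$$A_v=\frac{\pi_v\nu}{p_v}(U_v),\qquad A_v'=E(A_v|g_v),\qquad\chi_v=\{E(\gamma_v\gamma_v^\top|x_v)\}^{-1}\gamma_v,$$
with $0/0=0$, and define
$$G_t\nu=\frac{1_{B_t}}{\operatorname{vol}B_t}\Big(\sum_{v\in\mathcal N}\chi_v^\top A_v-\sum_{v\in\mathcal N'}\chi_v^\top A_v'\Big).$$

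By (10), $\chi_v$ is bounded. Also $E|A_v|\le C\|\nu\|_1$, and conditional expectation contracts both norms. This proves (ii). The function $A_v'$ equals the density of the image of $\gamma_v\nu\,dx$ under $g_v$, divided by $q_v$ and evaluated at $g_v$. Hence (iii) follows from (G).

For (i), I use three identities. First, for bounded $\delta$,
$$E\{A_v^\top\delta(U_v)\}=\int\gamma_v^\top\delta(U_v)\nu.\tag{13}$$
Second, $E(\gamma_v\chi_v^\top|x_v)=\mathrm{Id}$. So for bounded functions $F$ and $A$ of $x_v$,
$$E\{(\gamma_v^\top F)(\chi_v^\top A)\}=E(F^\top A).\tag{14}$$
Third, let the node $c$ be a child of $v$, and let $\psi$ be bounded. Applying (13) at $c$ and then at $v$ gives
$$E\{A_c'^\top\psi(g_c)\}=\int\gamma_c^\top\psi(g_c)\nu=\int\gamma_v^\top M_c\psi(g_c)\nu=E\{A_v^\top M_c\psi(g_c)\}.$$
Since $M_c^\top A_v$ depends on $x_c$ only through $g_c$, independence gives
$$E(M_c^\top A_v|x_c)=E(M_c^\top A_v|g_c)=A_c'.\tag{15}$$

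Now let $\phi=\gamma_u^\top\delta(U_u)$ with $\delta$ bounded. The terms of $\int\phi\,G_t\nu$ fall into three groups.

- The term $E(\phi\chi_u^\top A_u)$ equals $\int\phi\nu$, by (14) and (13).
- Suppose $u\not\subseteq v$. By (T1), $\phi\chi_v$ is a function of $(x_{-v},g_v)$. Also $E(A_v|x_{-v},g_v)=A_v'$. Hence $E\{\phi\chi_v^\top(A_v-A_v')\}=0$.
- Suppose $v\supsetneq u$, and let $c$ be the child of $v$ that contains $u$. By (T2), $\phi=\gamma_c^\top F(x_c)=\gamma_v^\top M_cF$. Using (14), (15) and (14) again,
$$E(\phi\chi_v^\top A_v)=E(F^\top M_c^\top A_v)=E(F^\top A_c')=E(\phi\chi_c^\top A_c').$$
These two terms cancel. The map $v\mapsto c$ is a bijection from the strict ancestors of $u$ to the nodes $c\neq o$ that contain $u$.

Every term has been counted once, so $\int\phi\,G_t\nu=\int\phi\nu$. □

**Lemma 4.** *Condition on blocks $0,\dots,j-1$. Suppose that the hypothesis of Lemma 2 holds and that $1/C\le\tilde\sigma^2\le C$. For each $w$ in a subset of $\mathcal G\cap B_{s+2}$, let $\nu^w$ be a nonrandom function supported in $B_{s+5/4}$, with*
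$$\pi_v\nu^w=\pi_vK_h(\cdot-w)\ \text{ for all }v,\qquad\|\nu^w\|_1\le\Lambda,\qquad\|\nu^w\|_\infty\le\Lambda h^{-D}.$$
*Then, with probability tending to one, the programs at all these $w$ are feasible, and their solutions satisfy*
$$N\sum_i\tilde\sigma^2(W_i)\omega_i^2\le\{1+o(1)\}\frac n{n_j}\,h^D\!\int\frac{\tilde\sigma^2(\nu^w)^2}f+o(1).\tag{16}$$

**Proof.** It suffices to exhibit feasible weights satisfying (16). These weights may depend on $f$ and $a$, because the estimator never has to find them. Call an event *negligible* if its probability vanishes faster than every power of $n$. There are at most $(n+1)^d$ points $w$, so I may fix $w$ and discard negligible events.

Let $M=4(D+1)$. Divide block $j$ into subsamples $\mathcal S_1,\dots,\mathcal S_{M-1}$ of size $\lfloor n_j/\log n\rfloor$ and a remainder $\mathcal S_0$. Each has at least $n/\Lambda$ members. Take equally spaced numbers $s+5/4=t_0>\dots>t_M=s+1$. Put $b=h^{1+3\theta}$, so that $nb^D\ge h^{-1}$ by (9).

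Let $\Pi_b$ be the uniform density on $[-b,b]^d$. For $x\in B_{t_l}$, set $\Gamma_l(x,\cdot)=G_{t_{l+1}}\Pi_b(\cdot-x)$. Lemma 3 and (G) give
$$|\Gamma_l|\le\Lambda b^{-D},\qquad\int|\Gamma_l(x,y)|dy\le C,\qquad\int|\Gamma_l(x,y)|dx\le\Lambda.\tag{17}$$
For every test function, Lemma 3(i) gives
$$\int\Gamma_l(x,y)\phi(y)dy=\int\Pi_b(y-x)\phi(y)dy=\phi(x)+O(h^{3\theta}).\tag{18}$$

Start from $\nu_0=\nu^w$. Let $H_0=\Lambda h^{-D}$ be the assumed bound on $|\nu_0|$, and put $H_l=H_0h^{l/4}$. For $l=0,\dots,M-1$, define
$$\omega_i=\frac{\nu_l(W_i)}{|\mathcal S_l|f(W_i)}\quad(i\in\mathcal S_l),$$
$$R_l(y)=\int\nu_l(x)\Gamma_l(x,y)dx-\sum_{i\in\mathcal S_l}\omega_i\Gamma_l(W_i,y),\qquad\nu_{l+1}=R_l1\{|R_l|\le H_{l+1}\}.$$
Then $\nu_l$ is supported in $B_{t_l}$, is bounded by $H_l$, and depends only on $\mathcal S_0,\dots,\mathcal S_{l-1}$. For $i\in\mathcal S_l$ we have $|\omega_i|\le\Lambda h^{l/4}/N$.

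Condition on the earlier subsamples. By (17), $R_l(y)$ is an average of centered i.i.d. variables that are bounded by $\Lambda H_lb^{-D}$ and have variance at most $\Lambda H_l^2b^{-D}$. Bernstein's inequality gives
$$P\{|R_l(y)|>H_{l+1}\}\le2\exp(-nb^Dh^{1/2}/\Lambda)\le2\exp(-h^{-1/2}/\Lambda).$$
Also, $|R_l|$ is bounded by a power of $n$. By Fubini's theorem and Markov's inequality, $\|R_l-\nu_{l+1}\|_1\le h$ outside a negligible event.

Bernstein's inequality also gives $\sum_{\mathcal S_l}|\omega_i|\le2\|\nu_l\|_1+1$ outside a negligible event. By (17), $\|\nu_{l+1}\|_1\le C(\|\nu_l\|_1+1)$. Since $M$ is fixed, $\sum_i|\omega_i|\le\Lambda$, and (4) holds.

By (18), uniformly over test functions,
$$\int\phi\nu_l-\sum_{i\in\mathcal S_l}\omega_i\phi(W_i)=\int\phi R_l+O(\Lambda h^{3\theta})=\int\phi\nu_{l+1}+O(\Lambda h^{3\theta}).$$
Sum over $l$. Since $\int\phi\nu_0=\int\phi K_h(\cdot-w)$ and $|\nu_M|\le\Lambda h$, we obtain $\mathcal I(\omega)\le\Lambda h^{3\theta}$. Lemma 2(i) now gives (5).

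The subsamples with $l\ge1$ contribute at most $\Lambda h^{1/4}$ to the left side of (16). The contribution of $\mathcal S_0$ is $n/|\mathcal S_0|$ times the average of $h^D(\tilde\sigma^2\nu_0^2/f^2)(W_i)$ over $\mathcal S_0$. These variables are nonnegative and at most $\Lambda h^{-D}$, and their mean is $h^D\int\tilde\sigma^2\nu_0^2/f\le\Lambda$. By Bernstein's inequality, the average exceeds the mean by $h^{1/2}$ with probability at most $\exp(-Nh/\Lambda)$, which is negligible. Since $|\mathcal S_0|/n_j\to1$, (16) follows. □

### Proof of Theorem 1

*The start.* With probability tending to one, each cell used for $\tilde\sigma^2$ contains at least $n/\Lambda$ observations. The von Bahr–Esseen (1965) inequality states that $E|\sum Z_i|^q\le2\sum E|Z_i|^q$ for independent centered variables and $1\le q\le2$. Apply it to $Y$ and $Y^2$ with $q=\min(p/2,2)$, and take a union bound over the cells. This shows that $\tilde\sigma^2$ is uniformly within $o_p(1)$ of the cell average $E(\sigma^2|\text{cell})$. So $1/C\le\tilde\sigma^2\le C$ with probability tending to one. If $\sigma^2$ is continuous, then $\tilde\sigma^2/\sigma^2\to1$ uniformly in probability.

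For $\hat a_0$, use monomials rescaled to each cell. Normalize the Gram matrix, and the inner products of the monomials with the errors, by $n_0h_0^d$. The expected Gram matrices have eigenvalues in $[1/C,C]$. All normalized entries have variance at most $C/(n_0h_0^d)$. By Chebyshev's inequality, they are all within $h_0^r$ of their means, in all cells, except with probability $C/(n_0h_0^{2r+2d})$. This tends to zero because $\varrho^J\le1/d$ and $2r+2d<d(2r+D)$. Taylor's theorem then gives $\sup_Q|\hat a_0-a|\le Ch_0^r$.

*The rounds.* I show by induction that, with probability tending to one,
$$\sup_{B_{2j}}|\hat a_j-a|\le h_j^rn^{o(1)}.\tag{19}$$
Since $h_{j-1}^r=h_j^{r-\theta/2}$, the bound for $j-1$ implies the hypothesis of Lemma 2 in round $j$.

Take $\nu^w=G_{s+5/4}K_h(\cdot-w)$. By Lemma 3 it satisfies the conditions of Lemma 4, and $\int(\nu^w)^2\le\|\nu^w\|_1\|\nu^w\|_\infty\le\Lambda h^{-D}$. So all programs are feasible and $\sum_i\omega_i^2\le\Lambda/N$.

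The weights depend only on the earlier blocks and on the regressors of block $j$. Given these, the $\xi_i$ are independent and centered with bounded variances. By (4) and (12), $|\omega_i\xi_i|\le2h^{5\theta}N^{-1/2}$. Bernstein's inequality and a union bound show that, with probability tending to one, at all grid points,
$$\Big|\sum_i\omega_i\xi_i\Big|\le C\Big(\log n\sum_i\omega_i^2\Big)^{1/2}+Ch^{5\theta}N^{-1/2}\log n.\tag{20}$$
We have $|a_h-a|\le Ch^r$, and moving to the nearest grid point changes $a$ by at most $C/n$. So (11), (20) and (9) give (19).

*The last round.* Here $n_J/n\to1$. For grid points in $Q_{\eta/2}$, Lemma 3(ii) gives $\int(\nu^w)^2\le Ch^{-D}$. Hence $\sum_i\omega_i^2\le C/N$ by (16). The uniform bound follows from (11) and (20). The pointwise bound follows from (11) and Chebyshev's inequality. □

### Proof of Theorem 2

Work in the last round. Let $w_n$ be the grid point used for $w$, so that $|w_n-w|\le1/n$. Put $u_v=U_v(w)$. The proof constructs an efficient choice of $\nu^{w_n}$ and then identifies the weights.

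*Two limits.* For $v\in\mathcal N_D$, let $\tau_v=\pi_vK_h(\cdot-w_n)$. Write this density as an integral in the chart at $w$ from (G), and rescale by $h$. Bounded convergence gives
$$h^D\tau_v(u_v+h\zeta)\to\gamma_v(w)K_v(\zeta).\tag{21}$$
The left side is uniformly bounded and supported in a fixed cube.

Let $I_{v,n}(u)$ be the integral (7), taken over $\{x\in B_{s+3/2}:U_v(x)=u\}$. Then
$$I_{v,n}(u_n)\to I_v\quad\text{whenever }u_n\to u_v.\tag{22}$$
To see this, cover $Q$ by finitely many charts and take a continuous partition of unity. In each chart, the integrand converges at every point of the level set that is not on the boundary of $Q$. By regularity the exceptional points form a null set, so bounded convergence applies. The same argument works with $Q$ in place of $B_{s+3/2}$.

The level set in (7) is the product of the full cube in $x_{-v}$ and a level set in $x_v$ of positive measure. So $I_v$ is positive definite by (10).

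*Different nodes barely interact.* Let $F_v=h^{-D}1\{|U_v-u_v|\le Ch\}$ for $v\in\mathcal N_D$. In this paragraph, $E$ refers to the uniform distribution on $Q$. Then $EF_v\le C$, and I claim that
$$E(F_v|U_u)\le Ch^{1-D}\quad\text{for every node }u\ne v.\tag{23}$$

If $u$ lies in a child $c$ of $v$, the indices of the other children are independent of $x_c$ and have bounded densities. Hence $E(F_v|x_c)\le Ch^{-k_c}$, and $k_c\le D-1$.

Otherwise $u\not\subseteq v$, and by (T1) it suffices to bound $E(F_v|x_{-v},g_v)=E(F_v|g_v)$. Apply (G) to $m_v$. The image of $F_v\,dx$ under $g_v$ has density at most $Ch^{-k_v}$. It is supported within $Ch$ of $g_v(w)$, where the density of $g_v$ is bounded below. So $E(F_v|g_v)\le Ch^{-k_v}$. Finally, $k_v\le D-1$ because $g_v$ is a proper subvector of the argument of its parent. This proves (23).

In particular, $\int_QF_uF_v\le Ch^{1-D}$ for distinct $u,v\in\mathcal N_D$.

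*An efficient choice of $\nu^{w_n}$.* Define
$$\nu_v^*=1_{B_{s+3/2}}\frac f{\sigma^2}\,\gamma_v^\top(I_{v,n}^{-1}\tau_v)(U_v),\qquad\nu^*=\sum_{v\in\mathcal N_D}\nu_v^*,\qquad R=G_{s+5/4}\{K_h(\cdot-w_n)-\nu^*\}.$$
Then $\pi_v\nu_v^*=\tau_v$ and $|\nu_v^*|\le CF_v$. By (23), $\|\pi_u\nu_v^*\|_\infty\le Ch^{1-D}$ for $u\ne v$. For $u\notin\mathcal N_D$, Lemma 3(iii) gives $\|\pi_uK_h(\cdot-w_n)\|_\infty\le Ch^{1-D}$.

Thus $\|\pi_u\{K_h(\cdot-w_n)-\nu^*\}\|_\infty\le Ch^{1-D}$ for every node $u$. By Lemma 3(ii), $\|R\|_1\le C$ and $\|R\|_\infty\le\Lambda h^{1-D}$, so $h^D\int R^2\to0$.

The function $\nu^{w_n}=\nu^*+R$ satisfies the conditions of Lemma 4. By (21)–(23),
$$h^D\int\frac{\sigma^2(\nu^{w_n})^2}f=\sum_{v\in\mathcal N_D}h^D\int\tau_v^\top I_{v,n}^{-1}\tau_v\,du+o(1)\to\mathcal V.$$
Since $\tilde\sigma^2/\sigma^2\to1$ uniformly, (16) shows that the weights of the estimator satisfy
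$$N\sum_i\sigma^2(W_i)\omega_i^2\le\mathcal V+o_p(1).\tag{24}$$

*Identifying the weights.* On $Q$, $\phi_n$ is a constant times a sum of test functions. So Lemma 2(ii) and the definition of $K_v$ give
$$\sum_i\omega_i\phi_n(W_i)=\int K_h(x-w_n)\phi_n(x)dx+o_p(1)=\mathcal V+o_p(1).\tag{25}$$
By (22) and (23), $h^{-D}\int\phi_n^2f/\sigma^2\to\mathcal V$. Chebyshev's inequality then gives
$$N^{-1}\sum_i\phi_n^2(W_i)/\sigma^2(W_i)=\mathcal V+o_p(1),\tag{26}$$
whether the sum is over block $J$ or over the whole sample.

For $i$ in block $J$, put $\omega_i^*=\phi_n(W_i)/\{N\sigma^2(W_i)\}$, and put $\omega_i=0$ if $W_i\notin B_{s+1}$. Expanding the square and using (24)–(26),
$$N\sum_i\sigma^2(W_i)(\omega_i-\omega_i^*)^2\le\mathcal V-2\mathcal V+\mathcal V+o_p(1)=o_p(1).$$
This gives $N\hat s^2(w)\to\mathcal V$. By the conditional Chebyshev inequality, it also gives $\sum_i(\omega_i-\omega_i^*)\xi_i=o_p(N^{-1/2})$.

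The variables $\xi_i-\varepsilon_i$ are conditionally centered, with variance at most $LN^{2/p-1}\to0$. So $\xi_i$ can be replaced by $\varepsilon_i$. Adding the $o(n)$ observations outside block $J$ changes the sum by $o_p(N^{-1/2})$. By Assumption E, the remainder in (11) is $o(N^{-1/2})$, and $a_h(w_n)-a_h(w)=O(1/n)$. This proves the expansion in (8).

The summands in (8) are independent and centered, and their total variance tends to $\mathcal V$. Their $p$-th absolute moments sum to $O(N^{1-p/2})$, so Lyapunov's theorem gives the limit. The last statement follows from $|a_h(w)-a(w)|\le Ch^r$. □

The lower bounds perturb the components. The final lemma checks that the perturbed function still satisfies the normalization (3).

**Lemma 5.** *Let $a$ satisfy Assumptions C and D, and fix $C_0$. There are $\epsilon_0>0$ and $L'$ with the following property. If $\|m_v^*-m_v\|_{C^r}\le C_0$, and $m_v^*-m_v$ and its gradient are bounded by $\epsilon_0$, for all $v$, then the composition $a^*$ satisfies Assumptions C and D with constant $L'$.*

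**Proof.** Let $g_v^*$ be the indices obtained by composing the $m_v^*$. For $v\in\mathcal N'$, substitute a free variable $t$ for the index of $v$ in the composition $a^*$, and integrate against $\lambda_v$. Call the result $\vartheta_v^*(t)$, and define $\vartheta_v$ from $a$ in the same way. The index (3) of $a^*$ is $\vartheta_v^*(g_v^*)$.

On $g_v(Q)$ we have $\vartheta_v(t)=t$, and $\nabla\vartheta_v=\mathrm{Id}$ by (10). Within distance $2\rho$ of that set, therefore, $|\vartheta_v(t)-t|\le C\rho^{1+\alpha}$ and $|\nabla\vartheta_v-\mathrm{Id}|\le C\rho^\alpha$. Take a smooth cutoff $\zeta$ that equals one within distance $\rho$ of $g_v(Q)$, vanishes beyond distance $2\rho$, and has $|\nabla\zeta|\le C/\rho$. Put
$$\bar\vartheta_v(t)=t+\zeta(t)\{\vartheta_v^*(t)-t\}.$$

Choose $\rho$ small and then $\epsilon_0$ small. Then $\nabla\bar\vartheta_v-\mathrm{Id}$ has operator norm at most $1/2$, we have $\zeta=1$ on $g_v^*(Q)$, and the $k_v$-th singular value of $\nabla g_v^*$ is at least $1/(2L)$ on $Q$. So $\bar\vartheta_v$ is a diffeomorphism of $\mathbb R^{k_v}$, and both it and its inverse differ from the identity by functions bounded in $C^r$.

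The indices $\bar\vartheta_v(g_v^*)$ satisfy Assumption D. They satisfy (1) with the components $\bar\vartheta_v\circ m_v^*\circ(\bar\vartheta_c^{-1})_c$, where $\bar\vartheta$ is the identity at the root and at the singletons. These components are bounded in $C^r$. □

### Proof of Theorem 3

Points with $\gamma_v(w)\ne0$ exist by (10), or because $\gamma_o=1$. All perturbations below leave the regression function unchanged outside $Q$.

*(i)* Take $v\in\mathcal N_D$ with $\gamma_v(w)\neq0$, and a smooth $\psi$ supported in $[-1,1]^D$ with $\psi(0)=1$. For $u\in\mathbb R^D$, $0<c_1\le1$ and $h\to0$, add $c_1h^r\gamma_v(w)\psi\{(\cdot-u)/h\}$ to $m_v$. Call the composition $a^u$. It belongs to $\mathcal A$ by Lemma 5.

We have $a^u(x)=a(x)$ unless $|U_v(x)-u|\le h$. By Lemma 1, uniformly on $Q$,
$$a^u(x)-a(x)=c_1h^r\big[\gamma_v(x)^\top\gamma_v(w)\,\psi\{(U_v(x)-u)/h\}+o(1)\big].$$
Since $U_v$ has a bounded density, the Kullback–Leibler divergence between the samples under $a^u$ and $a$ is at most $Cc_1^2nh^{2r+D}$.

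With $u=U_v(w)$ and $h=n^{-1/(2r+D)}$, the divergence is bounded and $|a^u(w)-a(w)|\ge h^r/C$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the first claim.

For the second, take $h=(\log n/n)^{1/(2r+D)}$. By (G), there are at least $1/(Ch)$ points $x^l\in\mathcal O$ whose images $U_v(x^l)$ are $3h$ apart and at which $\gamma_v(x^l)^\top\gamma_v(w)\ge1/C$. The corresponding functions $a^u$, together with $a$, are separated by $c_1h^r/C$ in the supremum norm on $\mathcal O$. For small $c_1$, their divergences from $a$ are below one tenth of the logarithm of their number. Theorem 2.5 of Tsybakov (2009) gives the second claim.

*(ii)* Here $\mathcal V>0$. For each $v\in\mathcal N_D$, add
$$N^{-1/2}I_v^{-1}\gamma_v(w)K_v\{(\cdot-u_v)/h\}$$
to $m_v$, and call the composition $a^{(n)}$. Since $N^{-1/2}\asymp h^r$, Lemma 5 gives $a^{(n)}\in\mathcal A$ for large $n$.

By Lemma 1, $a^{(n)}-a=N^{-1/2}\{\phi_n+o(1)\}$ uniformly on $Q$. The difference vanishes outside the supports of the $F_v$, which have volume $O(h^D)$. Let $Z_n$ be the normalized sum in (8). By (26), the log likelihood ratio of $a^{(n)}$ to $a$ is $Z_n-\mathcal V/2+o_p(1)$ under $a$. The integral in (25) gives
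$$\sqrt N\{a_h^{(n)}(w)-a_h(w)\}\to\mathcal V.$$

By (8) and Le Cam's third lemma, $\sqrt N\{\hat a(w)-a_h(w)\}$ converges to $\mathrm N(\mathcal V,\mathcal V)$ under $a^{(n)}$. So $\hat a(w)$ has the two stated limits with $\tau^2=\mathcal V$.

Now let $T_n$ be any estimator with those limits, and let $\Phi$ be the standard normal distribution function. The test of $a$ against $a^{(n)}$ that rejects when $T_n>a_h(w)$ has asymptotic size $1/2$ and asymptotic power $\Phi(\mathcal V/\tau)$. By the Neyman–Pearson lemma and the expansion of the likelihood ratio, no test of that size has asymptotic power above $\Phi(\sqrt{\mathcal V})$. Hence $\tau^2\ge\mathcal V$. □
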